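# An affine scaling interior-point algorithm with extrapolation: R-superlinear convergence without nondegeneracy for derivative-free subanalytic $C^{1,1}$ optimization on a box

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a deterministic derivative-free algorithm for minimizing a subanalytic function with Lipschitz gradient over a bounded box. This class contains every function that is analytic near the box. We do not assume convexity, strict complementarity, second-order sufficiency, an error bound or isolated solutions. From every interior starting point the iterates converge to a first-order critical point. All but finitely many iterations need only one quadratic interpolation model and one Cholesky factorization. Under one parameter rule, the convergence has an R-order greater than one. Under another, the criticality residual is eventually at most $0.9^k$, whatever the dimension and the singularity. We also prove that no deterministic method based on function values has an order bounded away from one on this class. The rates extend, without a constraint qualification, to the approximate KKT conditions of nonlinear programs with data in the same class, whenever the limit is feasible. All rates are asymptotic and assume exact arithmetic.

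*2020 Mathematics Subject Classification.* 90C56, 90C51, 90C30, 65K05, 32B20.

*Keywords.* Affine scaling, Derivative-free optimization, Degenerate problems, Extrapolation, Subanalytic functions, Superlinear convergence.

## 1. Introduction

The subject of this paper is the problem

$$\min f(x)\qquad \text{s.t.}\quad x\in\Omega=[0,1]^n, \tag{1}$$

where only values of $f$ at interior points may be used. Any problem with finite bounds $l<u$ takes this form after rescaling. We assume that $f$ has a Lipschitz gradient and a subanalytic graph. Functions analytic near $\Omega$, splines of class $C^1$, and Huber losses of analytic residuals all qualify.

He, Wang and Zhu [16] treated bound constrained problems by combining the affine scaling of Coleman and Li [6], cubic regularization [4], quadratic interpolation and a line search filter. Their superlinear rate is stated under nondegeneracy and a strong second-order condition. Hypotheses of this kind appear throughout the theory of Newton-type methods [19], and a user with a black-box objective cannot check them. We ask whether a method built on quadratic models needs them at all.

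Several of these hypotheses have been weakened before. Heinkenschloss, Ulbrich and Ulbrich [17] removed strict complementarity but kept a strong second-order condition. Yue, Zhou and So [23] obtained quadratic convergence of cubic regularization from an error bound. Newton's method converges linearly at certain simple singularities [15], and deflation restores quadratic convergence at isolated roots of explicitly given polynomial systems [20]. Davis, Drusvyatskiy and Jiang [8] obtained a nearly linear local rate for a gradient method under fourth-order growth and a constant rank condition.

Under a general Łojasiewicz inequality $|f-f_*|^\theta\le C\|\nabla f\|$, the known rate of cubic regularization is sublinear once $\theta>2/3$ [24]. Models of degree $p$ move the threshold in this argument to $p/(p+1)$; compare [9]. They require more smoothness, and $p$ may have to be enormous. For example, the quartic

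$$x_1^4+\sum_{i<n}(x_i-x_{i+1}^2)^2$$

vanishes to order $2^{n+1}$ along a curve through its minimizer, so $\theta\ge1-2^{-n-1}$.

We show that quadratic models suffice for every $f$ in our class. Our algorithm converges to a critical point from every interior starting point, and it eventually takes one Newton step per iteration (Theorems 3.8 and 3.9). It needs no information about the singularity. The rates are as follows.

- Under Rule S, the criticality residual and the distance to the limit are eventually at most $\exp(-q^k)$, where $q>1$ depends on the problem. Under Rule L, the residual is eventually at most $0.9^k$ (Theorem 4.1).
- Corresponding rates hold for nonlinear constraints in the same class. No constraint qualification is needed for approximate KKT conditions at a feasible limit (Theorem 4.2).
- No deterministic derivative-free method achieves a single $q>1$ on the whole class, even for convex functions of one variable (Theorem 5.1).

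These results concern each fixed problem as $k\to\infty$. We do not bound the work done before the fast phase begins, and it can be very large. There is thus no conflict with lower bounds for general smooth functions [14, 18].

The method draws on classical ideas. Extrapolation along a barrier trajectory is due to Fiacco and McCormick [12], and homotopies that work for almost every parameter are due to Chow, Mallet-Paret and Yorke [5]. The closest precedents are the fractional power series endgame of Morgan, Sommese and Wampler [21] for analytic equations, and the analytic reparametrization of semidefinite central paths by Basu and Mohammad-Nezhad [2].

Two observations drive our proof. First, for generic barrier weights, Newton's method works in a neighbourhood of the trajectory whose radius is a fixed power of the barrier parameter, independent of the singularity. This holds without convexity. Second, extrapolation from inexact earlier iterates reaches that neighbourhood, and one Newton step restores the accuracy that later extrapolations need.

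Section 2 describes the algorithm. Sections 3 and 4 contain the global and the local analysis, and Section 5 gives the lower bound. The symbol $\|\cdot\|$ denotes the Euclidean norm and the norms it induces.

## 2. Development of the algorithm

We state the algorithm for a family of functions $f_\mu$, $0\le\mu\le1$. For problem (1), take $f_\mu=f$ for all $\mu$. A different family is used only in Section 4.2.

### 2.1. Affine scaling and the barrier trajectory

For $x\in\Omega$ and $g\in\mathbb R^n$, put

$$\chi(x,g)=\max_i\max\{x_ig_i,\ -(1-x_i)g_i\}.$$

Then $\chi(x,\nabla f(x))=\|D(x)^{-2}\nabla f(x)\|_\infty$, where $D$ is the scaling matrix of [6, 16]. The function $\chi$ is continuous, and $\chi(x,\nabla f(x))=0$ is the first-order condition for (1).

Let $V(x)=\operatorname{diag}\{x_i(1-x_i)\}$ and $J(x)=\operatorname{diag}\{1-2x_i\}$. For a *weight* $w\in\operatorname{int}(\Omega)$ and $\mu>0$, define

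$$\psi(x)=-\sum_i\big[w_i\ln x_i+(1-w_i)\ln(1-x_i)\big]>0,\qquad B_\mu=f_\mu+\mu\psi,$$

$$\Phi_\mu(x)=x+\mu^{-1}V(x)\nabla f_\mu(x).$$

Since $V(x)\nabla\psi(x)=x-w$, we have

$$V(x)\nabla B_\mu(x)=\mu\,(\Phi_\mu(x)-w). \tag{2}$$

The critical points of $B_\mu$ are therefore the solutions of $\Phi_\mu(x)=w$. The map $\Phi_\mu$ does not depend on $w$.

### 2.2. Derivative-free model and Newton step

Given $y\in\operatorname{int}(\Omega)$ and $\mu$, let $\Delta=\min\{\mu^9,\frac12\operatorname{dist}(y,\partial\Omega)\}$. We interpolate $f_\mu$ by a quadratic at the $(n+1)(n+2)/2$ interior points

$$y,\qquad y\pm\Delta e_i,\qquad y+\Delta(e_i+e_j)\quad(i<j).$$

The model gradient $g$ at $y$ consists of central differences, and the model Hessian $H$ consists of second differences; see [7] for background. If $\nabla f_\mu$ is bounded by $L$ and is $L$-Lipschitz, then

$$|g_i|\le L,\qquad |H_{ij}|\le L,\qquad |g_i-\partial_if_\mu(y)|\le L\Delta. \tag{3}$$

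If moreover $\|\nabla^3f_\mu\|\le T$ within distance $2\Delta$ of $y$, then $H_{ij}$ is an average of $\partial_{ij}f_\mu$ over points of that ball. Hence

$$|H_{ij}-\partial_{ij}f_\mu(y)|\le2T\Delta. \tag{4}$$

With $V=V(y)$ and $J=J(y)$, define the symmetric matrix $A$ and the step $d$ by

$$A=H+V^{-1}\big(\operatorname{diag}\{g\}J+\mu I\big),\qquad Ad=-\big(g+\mu\nabla\psi(y)\big). \tag{5}$$

This has the form of the regularized affine scaling system in [16], with $\mu$ in place of the multiplier of the cubic term and with a barrier term on the right. Multiplying by $V/\mu$ gives

$$Md=-r,\qquad M=I+\mu^{-1}\big(VH+\operatorname{diag}\{g\}J\big),\qquad r=y+\mu^{-1}Vg-w. \tag{6}$$

Thus $d$ is the Newton step for $\Phi_\mu(x)=w$, computed from the model.

### 2.3. Safeguarding search

The safeguard $S_\mu$ is a direct search in the style of [13], with step $\delta=\mu^{10}$. At the current point $x$, it forms $A$ and a unit eigenvector $v$ for the least eigenvalue of $A$. It then examines, in a fixed order, those points $x\pm\delta e_i$ and $x\pm\delta v$ that lie in $\operatorname{int}(\Omega)$. If one of them lowers $B_\mu$ by at least $\delta^3$, the search moves there and repeats. Otherwise it returns $x$.

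The search terminates because $B_\mu$ is bounded below. It is chosen for ease of analysis, and we shall see that it is called only finitely often.

### 2.4. Extrapolation technique

At iteration $k$ we choose a parameter $\mu_k$, a memory length $p$ and a variable $t(\mu)$ by one of two rules. The positive integer $m$ is set by the algorithm.

| | $\mu_k$ | $p$ | $t(\mu)$ |
|---|---|---|---|
| Rule L | $0.9\,\mu_{k-1}$ | $\lceil k/4\rceil$ | $\ln\mu$ |
| Rule S | $\mu_{k-1}^{\,1+1/(32m)}$ | $8m$ | $\mu^{1/m}$ |

Consider the polynomial of degree less than $p$ that takes the value $x_j$ at $t(\mu_j)$ for $k-p\le j<k$. The *predictor* $y_k$ is its value at $t(\mu_k)$. Under Rule L this is

$$y_k=\sum_{j=1}^p(-1)^{j+1}\binom pj x_{k-j}. \tag{7}$$

### 2.5. Algorithm (ASE)

**Initialization step.** Choose Rule L or Rule S, and choose $\mu_0\in(0,1)$. Choose reference points $a_0,a_1,\ldots\in\operatorname{int}(\Omega)$, where $a_0$ is the starting point; the constant choice $a_j=a_0$ is allowed. Fix a list of weights in which every rational point of $\operatorname{int}(\Omega)$ occurs infinitely often. Set $k=0$.

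**Step 1 (new cycle).** Set $s=k$ and take the next weight $w$ from the list. Let $m$ be the largest factorial with $32m^2\le\ln(1/\mu_k)$, or $m=1$ if there is none. Among $a_0,\ldots,a_k$, together with $x_{k-1}$ if $k\ge1$, pick a point with the least value of $B_{\mu_k}$. Apply $S_{\mu_k}$ to it and call the result $x_k$.

**Step 2.** Increase $k$ by one, and compute $\mu_k$ and $p$ from the rule.

**Step 3 (filling the memory).** If $k-p\ge s$, go to Step 4. Otherwise take the coarsest uniform grid $\mu_{k-1}=\nu_0>\cdots>\nu_l=\mu_k$ with spacing at most $\mu_k^7$. Apply $S_{\nu_1},\ldots,S_{\nu_l}$ successively, starting from $x_{k-1}$. Call the result $x_k$ and go to Step 2.

**Step 4 (Newton step).** Compute $y_k$. If $y_k\notin\operatorname{int}(\Omega)$, go to Step 1. Form $A$ at $y=y_k$, $\mu=\mu_k$. If $A$ is not positive definite, go to Step 1. Otherwise solve (5) and put $x^+=y_k+d$.

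**Step 5 (acceptance).** Let $\eta_k=\mu_k^{1/(2m)}$. If $x^+\in\operatorname{int}(\Omega)$ and

$$\|d\|\le\mu_k^2,\qquad\|x^+-x_{k-1}\|\le\eta_k,\qquad f_0(x^+)\le\min_{j\le k}f_0(a_j)+\eta_k, \tag{8}$$

set $x_k=x^+$ and go to Step 2. Otherwise go to Step 1.

**Remark 2.1.** Every iteration is finite, and every evaluation is strictly inside the box. Also $\mu_k\to0$. Under Rule S this holds because $\ln(1/\mu_k)$ grows by at least $\min\{1,\ln(1/\mu_0)/32\}$ at each iteration.

## 3. Global convergence analysis

The following assumption is in force throughout this section.

**Assumption 3.1.** The map $(\mu,x)\mapsto f_\mu(x)$ is continuous on $[0,1]\times\Omega$ and has a subanalytic graph. Each $f_\mu$ is of class $C^1$, and its gradient is bounded by $L$ and is $L$-Lipschitz, with $L$ independent of $\mu$.

In particular, $\Phi_\mu$ is Lipschitz on $\Omega$ with constant $O(1/\mu)$. The algorithm does not use $L$.

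We write *definable* for globally subanalytic. Compact subanalytic sets are definable. We use the following standard facts [10, 11].

- **(D1)** Sets and maps described by first-order formulas in definable data are definable. In particular, $(\mu,x)\mapsto\Phi_\mu(x)$ is definable.
- **(D2)** A definable subset of $\mathbb R^d$ has measure zero exactly when its dimension is less than $d$. The boundary of a definable set has measure zero, and $\dim(\overline E\setminus E)<\dim E$ for nonempty definable $E$. A definable function on an open set is $C^2$ outside a relatively closed definable set of smaller dimension.
- **(D3)** For a definable map on a set of dimension $d$, the values with infinite fibre form a set of dimension less than $d$, and the finite fibres have bounded cardinality. In a definable family of functions of one variable, the number of intervals of monotonicity is uniformly bounded.
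- **(D4)** A bounded definable function on $(0,a)$ agrees near $0$ with a convergent series $\sum_{j\ge0}b_j\mu^{j/m}$, for some positive integer $m$.

**Lemma 3.1.** *Let $x\in\Omega$ and suppose that $z=\Phi_\mu(x)\in\operatorname{int}(\Omega)$. Then*

$$\chi(x,\nabla f_\mu(x))\le\mu,\qquad\operatorname{dist}(x,\partial\Omega)\ge\frac{\mu}{1+L}\operatorname{dist}(z,\partial\Omega).$$

*Proof.* With $g=\nabla f_\mu(x)$, both claims follow from

$$0<z_i=x_i\Big(1+\frac{(1-x_i)g_i}\mu\Big),\qquad0<1-z_i=(1-x_i)\Big(1-\frac{x_ig_i}\mu\Big).\qquad\square$$

A *cylinder at $w$* is a set $(0,\bar\mu)\times U$, where $0<\bar\mu<1$ and $U$ is an open ball centred at $w$ with closure in $\operatorname{int}(\Omega)$. Let $E\subset(0,1)\times\mathbb R^n$ be definable with $\dim E\le n$. By (D2), the closure of $E$ meets $\{0\}\times\mathbb R^n$ in a set of dimension less than $n$. Therefore

$$\text{almost every }w\in\operatorname{int}(\Omega)\text{ has a cylinder disjoint from }E. \tag{9}$$

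The next lemma is of a known type; compare the Puiseux theorem with parameters [22]. We include a direct proof.

**Lemma 3.2.** *Let $u(\mu,z)$ be bounded and definable on a cylinder $(0,\bar\mu)\times U$. Then almost every $w\in U$ has a cylinder on which $u$ is $C^2$ and both $D_zu$ and $D_z^2u$ are bounded.*

*Proof.* By (D2) and (9), almost all of $U$ is covered by the bases of countably many cylinders on which $u$ is $C^2$. So we may assume that $u$ is $C^2$.

On each line parallel to a $z$-axis, $u$ has a bounded number of intervals of monotonicity, uniformly in $\mu$ and in the line. Its variation on such lines is therefore uniformly bounded. Fubini's theorem gives

$$\sup_\mu\int_U\|D_zu(\mu,z)\|\,dz<\infty.$$

For fixed $z$, the definable function $\mu\mapsto\|D_zu(\mu,z)\|$ has a limit in $[0,\infty]$ as $\mu\to0$. By Fatou's lemma this limit is finite for almost every $z$. Hence

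$$\kappa(z)=\inf\{\kappa>1/\bar\mu:\ \|D_zu(\mu,z)\|\le\kappa\text{ for all }\mu<1/\kappa\}$$

is finite almost everywhere. It is definable, so by (D2) it is continuous, and thus bounded, near almost every point. At each such point there is a cylinder on which $D_zu$ is bounded.

Countably many of these cylinders suffice to cover almost all of $U$ by their bases. On each of them, apply the same argument to the components of $D_zu$. $\square$

**Proposition 3.3.** *There is an open set $W\subset\operatorname{int}(\Omega)$ of full measure with the following property. Each $w\in W$ has a cylinder $(0,\bar\mu)\times U$ and finitely many definable $C^2$ maps $\xi_1,\ldots,\xi_N$ on it such that*

1. *the solutions $x\in\Omega$ of $\Phi_\mu(x)=z$ are exactly the distinct points $\xi_1(\mu,z),\ldots,\xi_N(\mu,z)$;*
2. *$D_z\xi_i$ and $D_z^2\xi_i$ are bounded on the cylinder.*

*Proof.* Apply (D3) to $(\mu,x)\mapsto(\mu,\Phi_\mu(x))$. The pairs $(\mu,z)$ with infinitely many solutions form a set of dimension at most $n$. The other pairs fall into finitely many definable sets according to the number of solutions, and the boundaries of these sets also have dimension at most $n$.

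By (9), almost every $w$ has a cylinder avoiding all these exceptional sets. The cylinder is connected, so the number of solutions is finite and constant on it. Ordering the solutions lexicographically gives bounded definable maps $\xi_i$. Now apply Lemma 3.2 to their components. The set of weights having a cylinder with the stated properties is clearly open. $\square$

From here through Theorem 3.8 we fix $w\in W$. Positive constants $c,C$ and the phrase "for small $\mu$" may depend on the family $f_\mu$, on $w$ and on $\mu_0$. They never depend on $k$, $s$ or $m$.

We call $\xi_i(\mu)=\xi_i(\mu,w)$ a *branch*. By (D4), after decreasing $\bar\mu$, there is a common denominator $m_*$ with

$$\xi_i(\mu)=\sum_{j\ge0}b_{ij}\mu^{j/m_*},\qquad\sum_j\|b_{ij}\|\bar\mu^{j/m_*}<\infty. \tag{10}$$

Consequently, for small $\mu$,

$$\|\xi_i(\mu)-\xi_i(0)\|\le C\mu^{1/m_*},\qquad\|\xi_i'(\mu)\|\le C/\mu. \tag{11}$$

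None of the exponents in the next three lemmas depends on the singularity.

**Lemma 3.4.** *There are $c,C>0$ such that, for small $\mu$, the balls $\mathcal N_i=\{x:\|x-\xi_i(\mu)\|\le c\mu\}$ have the following properties.*

*(a) They are disjoint and at distance at least $c\mu$ from $\partial\Omega$. On $\mathcal N_i$ we have $x=\xi_i(\mu,\Phi_\mu(x))$.*

*(b) On $\mathcal N_i$ the function $f_\mu$ is $C^3$, and*

$$\|\nabla^2B_\mu\|\le C\mu^{-1},\qquad\|\nabla^3f_\mu\|+\|\nabla^3B_\mu\|\le C\mu^{-3}.$$

*(c) All eigenvalues of $\nabla^2B_\mu(\xi_i(\mu))$ have modulus at least $c\mu$. The number of negative ones does not depend on $\mu$.*

*Proof.* We have $\Phi_\mu(\xi_i(\mu,z))=z$, and $\Phi_\mu$ is $C/\mu$-Lipschitz. Hence $D_z\xi_i$ is invertible, with inverse of norm at most $C/\mu$. So $\xi_i(\mu,\cdot)$ is a $C^2$ diffeomorphism of $U$ onto an open set $O_i$, with inverse $\Phi_\mu$. The sets $O_i$ partition $\Phi_\mu^{-1}(U)$.

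For small $c$, Lemma 3.1 gives the distance bound in (a), and the Lipschitz bound gives $\Phi_\mu(\mathcal N_i)\subset U$. Since $\mathcal N_i$ is connected, it lies in $O_i$. This proves (a).

On $O_i$ we have

$$D^2\Phi_\mu=-D\Phi_\mu\,D_z^2\xi_i[D\Phi_\mu\,\cdot\,,D\Phi_\mu\,\cdot\,]=O(\mu^{-3}).$$

On $\mathcal N_i$, the $j$th derivative of $V^{-1}$ is $O(\mu^{-1-j})$. Differentiating $\nabla f_\mu=\mu V^{-1}(\Phi_\mu-x)$ and $\nabla B_\mu=\mu V^{-1}(\Phi_\mu-w)$ now gives (b).

Differentiating (2) yields

$$\mu V^{-1}D\Phi_\mu=\nabla^2B_\mu+V^{-1}\operatorname{diag}\{\nabla B_\mu\}J. \tag{12}$$

At $\xi_i(\mu)$ this shows that $(\nabla^2B_\mu)^{-1}=\mu^{-1}D_z\xi_i\,V$. The right side is continuous in $\mu$ and has norm $O(1/\mu)$, which proves (c). $\square$

A branch is *stable* if the Hessian in (c) is positive definite.

**Lemma 3.5.** *Let $\mu$ be small and $\|y-\xi_i(\mu)\|\le\mu^5$. Then $y\in\operatorname{int}(\Omega)$, the matrix $A$ at $y$ is invertible, and*

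$$\|A-\nabla^2B_\mu(\xi_i(\mu))\|\le C\mu^2,\qquad\|y+d-\xi_i(\mu)\|\le C\mu^8. \tag{13}$$

*Proof.* By Lemma 3.4, $\Delta=\mu^9$ and the ball of radius $2\Delta$ about $y$ lies in $\mathcal N_i$. By (3) and (4), the errors in $g$ and $H$ are $O(\mu^9)$ and $O(\mu^6)$. Thus $A$ differs from the left side of (12) at $y$ by $O(\mu^6)$. Lemma 3.4(b) gives

$$\nabla^2B_\mu(y)-\nabla^2B_\mu(\xi_i(\mu))=O(\mu^2),\qquad\nabla B_\mu(y)=O(\mu^4).$$

The first estimate follows from (12), and invertibility follows from Lemma 3.4(c).

Put $z=\Phi_\mu(y)$. Then $y=\xi_i(\mu,z)$ and $\|z-w\|\le C\mu^4$. In (6),

$$r=z-w+O(\mu^8),\qquad M=D\Phi_\mu(y)+O(\mu^5).$$

The inverse of $D\Phi_\mu(y)$ is the bounded matrix $D_z\xi_i(\mu,z)$. Hence $M^{-1}=D_z\xi_i(\mu,z)+O(\mu^5)$, and

$$y+d=\xi_i(\mu,z)+D_z\xi_i(\mu,z)(w-z)+O(\mu^8).$$

Since $D_z^2\xi_i$ is bounded, Taylor's theorem shows that the right side equals $\xi_i(\mu,w)+O(\mu^8)$. $\square$

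**Lemma 3.6.** *(a) For small $\mu$ and any interior starting point, $S_\mu$ ends within $C\mu^8$ of $\xi_i(\mu)$ for some stable branch $i$.*

*(b) Fix $K>0$ and a stable branch $i$. Let $\mu$ be small, $\mu\le\nu\le\mu+\mu^7$ and $\|x-\xi_i(\nu)\|\le K\nu^8$. If $S_\mu$ starts at $x$, then the branch in (a) is $i$.*

*Proof.* (a) We have

$$\partial_jB_\mu=\partial_jf_\mu+\mu\,\frac{x_j-w_j}{x_j(1-x_j)}.$$

So there is $c_1>0$ such that $\partial_jB_\mu\le-1$ when $x_j\le c_1\mu$, and $\partial_jB_\mu\ge1$ when $1-x_j\le c_1\mu$. The final point $x$ is therefore at distance at least $c_1\mu-\delta$ from $\partial\Omega$; otherwise an inward coordinate step would be accepted.

All final trial points are thus interior, and $\nabla B_\mu$ is $C/\mu$-Lipschitz on the ball of radius $\delta$ about $x$. Failure of the coordinate trials gives

$$|\partial_jB_\mu(x)|\le\delta^2+C\delta/\mu\le C\mu^9.$$

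By (2), $\|\Phi_\mu(x)-w\|\le C\mu^8$. Proposition 3.3 then gives $\|x-\xi_i(\mu)\|\le C\mu^8$ for some $i$.

Suppose that this branch is not stable. By (13) and Lemma 3.4(b),(c), we have $v^T\nabla^2B_\mu\,v\le-c\mu/2$ on the segment from $x-\delta v$ to $x+\delta v$. Hence

$$B_\mu(x+\delta v)+B_\mu(x-\delta v)-2B_\mu(x)\le-c\mu\delta^2/2<-2\delta^3.$$

One of these two trials would have been accepted, a contradiction.

(b) By (11), the starting point is within $C\mu^6$ of $\xi_i(\mu)$. Its barrier value therefore exceeds $B_\mu(\xi_i(\mu))$ by at most $C\mu^{11}$.

Let $\rho=c_2\mu^4$ with $c_2$ small. By Lemma 3.4, $\nabla^2B_\mu\succeq(c\mu/2)I$ within distance $2\rho$ of $\xi_i(\mu)$. At distances between $\rho$ and $2\rho$, the excess is thus at least a positive constant times $\mu^9$.

The search decreases $B_\mu$ and takes steps of length $\delta<\rho$, so it cannot cross this shell. It ends in $\mathcal N_i$, and Lemma 3.4(a) identifies the branch. $\square$

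Let $K$ be the larger of the constants in (13) and Lemma 3.6(a). We say that $x_j$ *follows branch $i$* if $\|x_j-\xi_i(\mu_j)\|\le K\mu_j^8$. The next lemma shows that extrapolation returns the accuracy required by Lemma 3.5.

**Lemma 3.7.** *Consider a cycle with weight $w$ and a sufficiently large starting index $s$. Suppose that $k-p\ge s$ and that $x_{k-p},\ldots,x_{k-1}$ follow branch $i$. Then, under either rule,*

$$\|y_k-\xi_i(\mu_k)\|\le\mu_k^5.$$

*Proof. Rule L.* By (7), the error is at most the norm of the $p$th backward difference of $\xi_i(\mu_k)$ in $k$, plus

$$K\sum_{j=1}^p\binom pj\mu_{k-j}^8\le K\mu_k^8(1+0.9^{-8})^p\le C\mu_k^5\,(0.9^{12}+0.9^4)^{k/4}. \tag{14}$$

Here $0.9^{12}+0.9^4<0.94$.

Fix $k_0$ with $\mu_{k_0}<\bar\mu$. By (10), the sequence $\xi_i(\mu_k)$, $k\ge k_0$, is a combination of sequences $\zeta^{k-k_0}$ with $0<\zeta\le1$, and the coefficients are absolutely summable. Put $l=k/4-(k_0+1)/3$, which is positive for large $s$. The $p$th difference of each such sequence has modulus

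$$\zeta^{k-k_0-p}(1-\zeta)^p\le\big[\zeta^3(1-\zeta)\big]^l\le(27/256)^l.$$

This bound is uniform in $\zeta$. Since $27/256<0.87\cdot0.9^{20}$, combining it with (14) gives

$$\|y_k-\xi_i(\mu_k)\|\le C\,0.94^{k/4}\mu_k^5.$$

The claim follows for large $s$.

*Rule S.* For large $s$, the factorial $m$ is a multiple of $m_*$ and satisfies $32m^2\le\ln(1/\mu_s)$. Put $t_j=\mu_j^{1/m}$. For $s\le j<k$,

$$t_{j+1}/t_j=\mu_j^{1/(32m^2)}\le e^{-1}<\tfrac12.$$

The Lagrange weight of $x_j$ in $y_k$ is the product of the factors $(t_k-t_l)/(t_j-t_l)$ over $k-p\le l<k$, $l\ne j$. A factor has modulus at most $2$ if $l<j$, and at most $1$ if $l>j$. The moduli of the weights therefore sum to at most

$$2^p\le e^{8m^2}\le\mu_k^{-1/4}.$$

The terms of (10) with exponent below $8$ form a polynomial in $t=\mu^{1/m}$ of degree less than $p$. Extrapolation reproduces this polynomial exactly. The remainder is $O(\mu^8)$, with a constant independent of $m$.

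Finally, $(1+1/(32m))^{8m}\le e^{1/4}<4/3$, so $\mu_{k-p}\le\mu_k^{3/4}$. Hence

$$\|y_k-\xi_i(\mu_k)\|\le C\mu_k^{-1/4}\mu_{k-p}^8\le C\mu_k^{23/4},$$

which is at most $\mu_k^5$ for large $s$. $\square$

**Theorem 3.8.** *Under Assumption 3.1, Algorithm ASE starts only finitely many cycles. For all sufficiently large $k$, the Newton step is computed and accepted.*

*Proof.* Suppose that there are infinitely many cycles. The open set $W$ contains a rational weight $w$, and this weight is used in cycles with arbitrarily large $s$. We show that such a cycle never ends if $s$ is large enough.

By Lemma 3.6(a), $x_s$ follows a stable branch $i$. We first claim that, for large $s$,

$$f_0(\xi_i(0))\le\varphi:=\inf_jf_0(a_j). \tag{15}$$

There are finitely many branches, so we can choose $\gamma>0$ such that none has its limiting value $f_0(\xi_l(0))$ in $(\varphi,\varphi+2\gamma]$. Fix $j$ with $f_0(a_j)\le\varphi+\gamma$. For $s\ge j$, Step 1 ensures that

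$$f_{\mu_s}(x_s)\le B_{\mu_s}(x_s)\le B_{\mu_s}(a_j).$$

Since $f_\mu\to f_0$ uniformly, (11) gives $f_0(\xi_i(0))\le\varphi+2\gamma$ for large $s$. This proves (15).

Now suppose that $x_s,\ldots,x_{k-1}$ follow branch $i$. If Step 3 generates $x_k$, repeated use of Lemma 3.6 shows that $x_k$ follows the same branch.

Otherwise Lemmas 3.7 and 3.5 apply. Together with Lemma 3.4, they show that $y_k$ and $x^+$ are interior, that $A$ is positive definite, and that

$$\|x^+-\xi_i(\mu_k)\|\le K\mu_k^8,\qquad\|d\|\le\mu_k^5+K\mu_k^8\le\mu_k^2.$$

For large $s$ we have $m\ge m_*$ and $\mu_{k-1}\le\mu_k^{3/4}$ under either rule. By (11) and (15), both $\|x^+-x_{k-1}\|$ and $f_0(x^+)-\varphi$ are at most

$$C\mu_k^{3/(4m_*)}\le\mu_k^{1/(2m_*)}\le\eta_k.$$

So (8) holds, and $x_k=x^+$ follows branch $i$. By induction the cycle never ends, a contradiction.

In the last cycle no step is rejected. Since $k-p\to\infty$, Step 3 generates only finitely many iterates. $\square$

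The weight of the last cycle need not belong to $W$. For this reason the remaining conclusions are drawn from the acceptance tests alone.

**Theorem 3.9.** *Under Assumption 3.1, the whole sequence $\{x_k\}$ converges to a point $x_*\in\Omega$ with $f_0(x_*)\le\inf_jf_0(a_j)$. If $m$ is the integer of the last cycle, then for all large $k$*

$$\chi(x_k,\nabla f_{\mu_k}(x_k))\le\mu_k,\qquad\|x_k-x_*\|\le C\mu_k^{1/(2m)}, \tag{16}$$

*where $C$ is independent of $k$.*

*Proof.* In the last cycle $w$ and $m$ are fixed, and $\mu_k$ decreases at least geometrically. Summing the second inequality of (8) gives convergence and the second estimate in (16). The third inequality of (8) gives the bound on $f_0(x_*)$.

By (3) and (6), $\|M\|\le C/\mu_k$. The first inequality of (8) therefore gives $\|r\|\le C\mu_k$. Also

$$\|\Phi_{\mu_k}(y_k)-w-r\|\le C\mu_k^8,\qquad\|\Phi_{\mu_k}(x_k)-\Phi_{\mu_k}(y_k)\|\le C\mu_k.$$

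Hence $\Phi_{\mu_k}(x_k)\to w\in\operatorname{int}(\Omega)$, and Lemma 3.1 gives the first estimate in (16). $\square$

**Remark 3.10.** The list of rational weights serves only to make the guarantee deterministic. The same proofs apply if a single $w\in W$ is used in every cycle. One weight drawn uniformly from the box therefore works with probability one.

## 4. Properties of the local convergence

### 4.1. Bound constraints

**Theorem 4.1.** *Let $f$ have a Lipschitz gradient on $\Omega$ and a subanalytic graph. Apply Algorithm ASE with $f_\mu=f$ from any interior starting point. Then the following statements hold.*

*(a) For all large $k$, iteration $k$ uses at most $(n+1)(n+2)/2+2$ values of $f$ and one Cholesky factorization of order $n$.*

*(b) The iterates converge to a first-order critical point $x_*$ of (1), and $f(x_*)\le f(a_0)$. If $f$ is $C^2$ on $\Omega$, its Hessian at $x_*$ is positive semidefinite on the free variables. If the reference points are dense in $\Omega$, then $x_*$ is a global minimizer.*

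*(c) Under Rule L, the iterates converge R-linearly, and for all large $k$*

$$\chi(x_k,\nabla f(x_k))\le0.9^k.$$

*(d) Under Rule S, there is $q>1$, depending on the problem and the initialization, such that for all large $k$*

$$\chi(x_k,\nabla f(x_k))+\|x_k-x_*\|\le\exp(-q^k).$$

*In particular, accuracy $\varepsilon$ is reached with $O(\log\log(1/\varepsilon))$ evaluations as $\varepsilon\to0$, with a problem-dependent constant.*

*Proof.* Part (a) follows from Theorem 3.8. The two values beyond those of the model are $f(x^+)$ and $f(a_k)$.

Criticality follows from (16) and the continuity of $\chi$. Both claims about $f(x_*)$ follow from $f(x_*)\le\inf_jf(a_j)$.

Let $f$ be $C^2$. Since $y_k\to x_*$ and $\Delta\to0$, we have $H\to\nabla^2f(x_*)$. For a free index $i$, $g_i\to0$ and $V_{ii}$ stays away from zero. By (5), the free principal submatrix of the positive definite matrix $A$ converges to that of $\nabla^2f(x_*)$. This proves (b).

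Part (c) is (16) with $\mu_k=\mu_0\,0.9^k$. Under Rule S, the last cycle has

$$\ln(1/\mu_k)=\Big(1+\frac1{32m}\Big)^{k-s}\ln(1/\mu_s).$$

So (16) gives (d) for every $q\in(1,1+1/(32m))$. The finitely many earlier iterations add only a constant to the number of evaluations. $\square$

Rule S is asymptotically faster, but Rule L has a fixed formula and a rate that does not depend on the problem. Its residual bound gains a decimal digit every 22 iterations, including on the quartic in Section 1 for every $n$. The global statement in (b) comes with no finite certificate of optimality.

### 4.2. Nonlinear constraints

Consider

$$\min f(x)\quad\text{s.t.}\quad h_i(x)=0\ (i\in\mathcal E),\quad h_i(x)\le0\ (i\in\mathcal I),\quad x\in\Omega, \tag{17}$$

with finitely many constraints whose values are available throughout $\operatorname{int}(\Omega)$. Put $\bar h_i=h_i$ for $i\in\mathcal E$ and $\bar h_i=\max\{h_i,0\}$ for $i\in\mathcal I$. Define

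$$P=\tfrac12\|\bar h\|^2,\qquad f_\mu=P+\sqrt\mu\,f,\qquad\lambda_k=\bar h(x_k)/\sqrt{\mu_k}.$$

**Theorem 4.2.** *Let $f$ and all $h_i$ have Lipschitz gradients on $\Omega$ and subanalytic graphs. Apply Algorithm ASE to this family. Then Theorem 4.1(a) holds, counting joint evaluations of $(f,h)$, and the iterates converge to a critical point $x_*$ of $P$ on $\Omega$. The limit is feasible if some reference point is feasible. It is also feasible if (17) is feasible and the reference points are dense.*

*Whenever $x_*$ is feasible, for all large $k$*

$$\chi\Big(x_k,\nabla f(x_k)+\sum_i[\lambda_k]_i\nabla h_i(x_k)\Big)\le\sqrt{\mu_k},\qquad\|\bar h(x_k)\|+\|x_k-x_*\|\le C\mu_k^{1/(2m)}.$$

*For $i\in\mathcal I$, the multiplier $[\lambda_k]_i$ is nonnegative, and it vanishes when $h_i(x_k)\le0$. The residuals converge R-linearly under Rule L, and with an R-order greater than one under Rule S.*

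*Proof.* The gradient $\nabla P=\sum_i\bar h_i\nabla h_i$ is Lipschitz, so Assumption 3.1 holds with $f_0=P$. Theorem 3.8 gives the cost per iteration. Theorem 3.9 gives convergence, $\chi(x_*,\nabla P(x_*))=0$ and $P(x_*)\le\inf_jP(a_j)$. The feasibility claims follow.

The gradient of the Lagrangian at $(x_k,\lambda_k)$ is $\nabla f_{\mu_k}(x_k)/\sqrt{\mu_k}$, and $\chi$ is positively homogeneous in its second argument. The estimates now follow from (16) and the Lipschitz continuity of $\bar h$. $\square$

A feasible limit is thus an approximate KKT point in the sense of [1]. It is a KKT point whenever, for example, the Mangasarian–Fromovitz condition holds there. The rates do not depend on that condition.

## 5. A limit on the order of convergence

The order in Theorem 4.1(d) depends on the problem, and we now show that this is unavoidable. The proof adapts the device of Brent, Winograd and Wolfe [3] of perturbing a function without changing its observed values.

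**Theorem 5.1.** *Let $q>1$. Consider any deterministic method that chooses points $y_1,y_2,\ldots\in[0,1]$, each from the function values at the earlier points. There is a convex subanalytic function $f\in C^2[0,1]$, with a unique minimizer $x_*\in(0,1)$, such that for all large $k$*

$$|y_k-x_*|\ge\exp(-q^k),\qquad\chi(y_k,f'(y_k))\ge\exp(-q^k).$$

*Proof.* Fix $\beta\in(1,q)$ and an odd integer $m\ge\max\{3,2/(\beta-1)^2\}$. For a real power series $u=\sum u_it^i$, put $\|u\|_*=\sum|u_i|2^i$. This norm is complete and submultiplicative.

*The family.* Let $|\omega-\frac12|\le\frac14$ and $\|u-1\|_*\le\frac1{10}$. Put

$$X(t)=\omega+t^mu(t),\qquad G=mu+tu'.$$

On $[-1,1]$, each of $|u-1|$, $|u'|$ and $|u''|$ is at most $1/10$. Thus $0.8m\le G\le1.2m$ and $|G'|\le m$. Since $X'=t^{m-1}G$, the function $X$ is strictly increasing on $[-1,1]$, and its range contains $[0,1]$.

Define the subanalytic function $f$ by $f(X(t))=t^{4m}$. Then

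$$f'(X(t))=\frac{4m\,t^{3m}}{G},\qquad f''(X(t))=\frac{4m\,t^{2m}(3mG-tG')}{G^3}\ge0.$$

Both expressions are continuous at $t=0$. So $f$ is convex and $C^2$, with unique minimizer $\omega$. Moreover $|f'(x)|\ge2|x-\omega|^3$, and hence

$$\chi(x,f'(x))\ge\tfrac12|x-\omega|^3. \tag{18}$$

*The answers.* Let $\rho_k=\exp(-\Lambda\beta^k)$, where $\Lambda$ is so large that $4\sum_{l>j}\rho_l\le\rho_j$ for all $j$. Start with $\omega=\frac12$ and $u=1$.

After $k$ queries we maintain numbers $t_1,\ldots,t_k\in[-1,1]$ with $X(t_j)=y_j$ and $|y_j-\omega|\ge\rho_j$, the $j$th answer having been $t_j^{4m}$. In particular, $|t_j|\ge\frac12\rho_j^{1/m}$.

Let $R(t)=\prod_{j\le k}(1-t/t_j)$, and let $Q$ be the Taylor polynomial of degree $m-1$ of $1/R$ at zero. Then $RQ=1+O(t^m)$, and $RQ$ vanishes at every $t_j$.

If the next query satisfies $|y_{k+1}-\omega|<2\rho_{k+1}$, replace $X$ by $X+4\rho_{k+1}RQ$. This preserves the form of $X$ and all earlier answers, and it moves $\omega$ by $4\rho_{k+1}$. In either case we now have $|y_{k+1}-\omega|\ge2\rho_{k+1}$. Later changes move $\omega$ by at most $\rho_{k+1}$ in total, so the distance condition persists. We answer the query with the current function.

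*Size of the changes.* For $k\ge1$, the coefficient of $t^i$ in $1/R$ has modulus at most $(2k\rho_k^{-1/m})^i$. Therefore

$$\|R\|_*\le\prod_{j\le k}5\rho_j^{-1/m},\qquad\|Q\|_*\le m\,(4k\rho_k^{-1/m})^{m-1}.$$

With a constant $C_m$ independent of $\Lambda$, this gives

$$\ln\|RQ\|_*\le C_mk+\Lambda\beta^k\Big(1+\frac1{m(\beta-1)}\Big)\le C_mk+\Lambda\beta^k\,\frac{\beta+1}2.$$

The bound also holds for $k=0$, where $RQ=1$. Each change of $\omega$, and each change of $u$ in the norm $\|\cdot\|_*$, is thus at most

$$4\rho_{k+1}\|RQ\|_*\le4\exp\Big(C_mk-\Lambda\beta^k\,\frac{\beta-1}2\Big).$$

For large $\Lambda$ these bounds sum to at most $1/10$. The construction therefore stays in the family and converges to a member of it.

The limit agrees with every answer, and $|y_k-x_*|\ge\exp(-\Lambda\beta^k)$ for all $k$. Since $\beta<q$, this and (18) complete the proof. $\square$

Approximations that a method reports without evaluating them can be counted as extra queries, which at most doubles the count. The theorem also extends to $n$ variables by adding variables on which $f$ does not depend. Together with Theorem 4.1, it shows that one algorithm attains an order greater than one on each problem in our class, while no deterministic derivative-free algorithm attains a common such order on all of them.

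## 6. Conclusions

For subanalytic objectives with Lipschitz gradient on a bounded box, R-superlinear convergence requires neither nondegeneracy nor a second-order sufficient condition. Eventually, one quadratic model and one regularized affine scaling Newton step per iteration are enough, provided that the model is built at an extrapolated point. A fixed binomial extrapolation formula already bounds the residual by $0.9^k$ for all large $k$, on every such problem.

The results are theoretical, and we report no numerical experiments. They assume exact function values, and the safeguard was not designed for efficiency. Two questions remain open: whether the work before the fast phase can be usefully bounded, and whether the lower bound of Section 5 persists for analytic objectives in a fixed dimension $n\ge2$.

## References

[1] R. Andreani, G. Haeser, J.M. Martínez, *On sequential optimality conditions for smooth constrained optimization*, Optimization 60 (2011) 627–641.

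[2] S. Basu, A. Mohammad-Nezhad, *On the complexity of analyticity in semi-definite optimization*, Adv. Appl. Math. 156 (2024) 102670.

[3] R. Brent, S. Winograd, P. Wolfe, *Optimal iterative processes for root-finding*, Numer. Math. 20 (1973) 327–341.

[4] C. Cartis, N.I.M. Gould, Ph.L. Toint, *Adaptive cubic regularisation methods for unconstrained optimization. Part I*, Math. Program. 127 (2011) 245–295.

[5] S.-N. Chow, J. Mallet-Paret, J.A. Yorke, *Finding zeroes of maps: homotopy methods that are constructive with probability one*, Math. Comp. 32 (1978) 887–899.

[6] T.F. Coleman, Y. Li, *An interior trust region approach for nonlinear minimization subject to bounds*, SIAM J. Optim. 6 (1996) 418–445.

[7] A.R. Conn, K. Scheinberg, L.N. Vicente, *Introduction to Derivative-Free Optimization*, SIAM, Philadelphia, 2009.

[8] D. Davis, D. Drusvyatskiy, L. Jiang, *Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth*, arXiv:2409.19791, 2024.

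[9] N. Doikov, Yu. Nesterov, *Local convergence of tensor methods*, Math. Program. 193 (2022) 315–336.

[10] L. van den Dries, *A generalization of the Tarski–Seidenberg theorem, and some nondefinability results*, Bull. Amer. Math. Soc. 15 (1986) 189–193.

[11] L. van den Dries, C. Miller, *Geometric categories and o-minimal structures*, Duke Math. J. 84 (1996) 497–540.

[12] A.V. Fiacco, G.P. McCormick, *Nonlinear Programming: Sequential Unconstrained Minimization Techniques*, Wiley, New York, 1968.

[13] S. Gratton, C.W. Royer, L.N. Vicente, *A second-order globally convergent direct-search method and its worst-case complexity*, Optimization 65 (2016) 1105–1128.

[14] S. Gratton, C.-K. Sim, Ph.L. Toint, *Refining asymptotic complexity bounds for nonconvex optimization methods, including why steepest descent is $o(\epsilon^{-2})$ rather than $O(\epsilon^{-2})$*, arXiv:2408.09124, 2024.

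[15] A. Griewank, *On solving nonlinear equations with simple singularities or nearly singular solutions*, SIAM Rev. 27 (1985) 537–563.

[16] L. He, J. Wang, D. Zhu, *An affine scaling interior-point adaptive cubic regularization algorithm with line search filter technique for derivative-free nonlinear optimization subject to bounds*, Filomat 39 (2025) 5839–5863.

[17] M. Heinkenschloss, M. Ulbrich, S. Ulbrich, *Superlinear and quadratic convergence of affine-scaling interior-point Newton methods for problems with simple bounds without strict complementarity assumption*, Math. Program. 86 (1999) 615–635.

[18] A. Hollender, M. Zampetakis, *The computational complexity of finding stationary points in non-convex optimization*, Conference on Learning Theory, 2023.

[19] A.F. Izmailov, M.V. Solodov, *Newton-Type Methods for Optimization and Variational Problems*, Springer, Cham, 2014.

[20] A. Leykin, J. Verschelde, A. Zhao, *Newton's method with deflation for isolated singularities of polynomial systems*, Theoret. Comput. Sci. 359 (2006) 111–122.

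[21] A.P. Morgan, A.J. Sommese, C.W. Wampler, *A power series method for computing singular solutions to nonlinear analytic systems*, Numer. Math. 63 (1992) 391–409.

[22] W. Pawłucki, *Le théorème de Puiseux pour une application sous-analytique*, Bull. Polish Acad. Sci. Math. 32 (1984) 555–560.

[23] M.-C. Yue, Z. Zhou, A.M.-C. So, *On the quadratic convergence of the cubic regularization method under a local error bound condition*, SIAM J. Optim. 29 (2019) 904–932.

[24] Y. Zhou, Z. Wang, Y. Liang, *Convergence of cubic regularization for nonconvex optimization under KL property*, Advances in Neural Information Processing Systems 31, 2018.
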